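# Restoring input control for smooth quantum processes: optimal rates and a second-order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Quek and Rosati showed how to learn a classical-quantum process from one copy of its output at each of $n$ random inputs. We determine how far such guarantees can be improved for smooth processes if the learner keeps its samples in quantum memory and only has to produce the output at a requested input. Let the inputs be uniform on $[0,1]^D$ and the process $\beta$-Hölder. If its outputs are pure, the optimal error for producing $k\le n$ identical copies is $\Theta(\min\{1,\sqrt k\,(k/n)^{\beta/D}\})$, independently of the Hilbert space dimension. Any $k$ adaptive classical queries can be simulated at this rate. For mixed outputs in dimension at least $100n^2$, smoothness beyond second order does not help: the optimal error is $\Theta(\min\{1,k(k/n)^{\min(\beta,2)/D}\})$. For one-parameter versions of two examples of Fanizza, Quek and Rosati, in sufficiently large dimension, the optimal risk is $\exp(-\tilde\Theta(n^{1/3}))$ for phase shifts of a pure probe and $\Theta(n^{-2})$ for Gibbs states. The main tool is a unitary that approximately moves unknown pure outputs from one set of nearby inputs to any other with the same low-order moments.

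## I. Introduction

Most methods for learning about a quantum state start from identical copies of it. An observer who cannot set the conditions of an experiment receives instead

$$(x_1,\rho(x_1)),\dots,(x_n,\rho(x_n)),$$

where the inputs $x_i$ are random and no state need occur twice. Fanizza, Quek and Rosati [1], building on Chung and Lin [2], singled out this lack of identical copies as the central obstacle. They went around it with a quantum form of empirical risk minimization. Their sample bounds grow with the logarithm of a covering number. For their phase-shift and Gibbs examples in dimension $d$, their bound on this logarithm grows as $d^2$.

Here we ask what the best learner allowed by quantum mechanics can do with the same data. For smooth processes with pure outputs, the obstacle can be removed: the learner can change the inputs *after* the states have been emitted.

For example, the triples $(1,5,6)$ and $(2,3,7)$ have the same sum and the same sum of squares. We show that, as a consequence, one fixed unitary performs

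$$\psi(h)\otimes\psi(5h)\otimes\psi(6h)\ \longmapsto\ \psi(2h)\otimes\psi(3h)\otimes\psi(7h)+O(h^2)$$

for every smooth curve of vectors $\psi$. Longer tuples give every order of accuracy. We also show that no channel does the same for mixed states in large dimension.

### A. Setting: prediction from a quantum memory

A process maps $x\in[0,1]^D$ to a state $\rho(x)$ on $\mathbb C^d$. The sample inputs $\vec x=(x_1,\dots,x_n)$ and a target $x$ are independent and uniform. A *predictor* is a family of channels $\Lambda_{\vec x,x}$ from $n$ registers to $k$ registers. The optimal risk for a class $\mathcal C$ of processes is

$$\mathcal R_{n,k}(\mathcal C)=\inf_\Lambda\sup_{\rho\in\mathcal C}\ \mathbb E_{\vec x,x}\ d_{\rm tr}\Big(\Lambda_{\vec x,x}\Big[\bigotimes_{i=1}^n\rho(x_i)\Big],\ \rho(x)^{\otimes k}\Big).$$

For $k=1$ this is the trace-distance risk of [1], in the realizable case. A learner that outputs a classical hypothesis gives a predictor with no larger risk, so our lower bounds apply to it as well. Our upper bounds concern predictors that use up their samples, and therefore serve only $k$ requests.

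Fix $\beta>0$ and put $r=\lceil\beta\rceil-1$. The class $\mathcal S^d_\beta$ consists of the $C^r$ processes satisfying

$$\|\partial^\alpha\rho(x)\|_1\le1\quad(1\le|\alpha|\le r),\qquad \|\partial^\alpha\rho(x)-\partial^\alpha\rho(y)\|_1\le|x-y|^{\beta-r}\quad(|\alpha|=r).$$

Its members with pure outputs form $\mathcal P^d_\beta$. Unless stated otherwise, constants depend only on $\beta$ and $D$. The infidelity of a state $\sigma$ to a pure state $\psi$ is $\iota(\sigma,\psi)=1-\langle\psi|\sigma|\psi\rangle$.

### B. Results

#### 1. Pure processes

**Theorem 1 (Restoring input control).** For $d\ge2$ and $1\le k\le n$,

$$\mathcal R_{n,k}(\mathcal P^d_\beta)\asymp\min\big\{1,\ \sqrt k\,(k/n)^{\beta/D}\big\}.$$

Moreover, consider any algorithm that makes $k$ adaptive queries, each a classical input $x$ answered by one copy of $\rho(x)$. For $\rho\in\mathcal P^d_\beta$, its final state can be reproduced from $n$ uncontrolled samples within trace distance $O(\sqrt k\,(k/n)^{\beta/D})$. This takes $O(\log d)$ additional two-qubit gates per query.

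In particular, $O(\epsilon^{-D/\beta})$ samples give risk $\epsilon$ in every dimension. Classical hypotheses cannot achieve this. The class contains all constant pure processes, and measure-and-prepare strategies have mean fidelity at most $(n+1)/(n+d)$ on a Haar-random state [3]. Every learner that outputs a classical hypothesis therefore has worst-case risk at least $(d-1)/(n+d)$.

The local cost of a given order of accuracy can be found exactly. Take $d\geq 2$, an integer $r\ge1$, and processes on $[-1,1]$. For $t\in\mathbb R^m$, let $K_r(t)$ be the largest $k$ for which some channels $\Lambda_h$ satisfy

$$\sup_{\rho\in\mathcal P^d_{r+1}}\iota\Big(\Lambda_h\Big[\bigotimes_{i=1}^m\rho(ht_i)\Big],\rho(0)^{\otimes k}\Big)=O(h^{2r+2})\qquad(h\to0).$$

The constant here may depend on $t$.

**Theorem 2 (Exact cost of a given order).**

(a) If all $t_i\ne0$ and $K_r(t)\ge1$, then $m\ge2r+1$. The $2r+1$ points $t_j=j-\xi$, with $|j|\le r$ and $|\xi|<1$, have $K_r(t)\ge1$.

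(b) Let $t_1,t_2,\dots$ be independent samples of a distribution $\mu$ with a density on $[-1,1]$. Almost surely,

$$\frac{K_r(t_1,\dots,t_m)}m\ \longrightarrow\ \lambda_r(\mu):=\min\Big\{\int p^2\,d\mu:\ \deg p\le r,\ p(0)=1\Big\}.$$

The limit is the Christoffel function of $\mu$ at $0$. For uniform $\mu$ and $r=3$ it equals $4/9$. In that case four ninths of the samples, and asymptotically no more, can be turned into identical copies with infidelity $O(h^8)$.

#### 2. Mixed processes

**Theorem 3 (Second-order barrier).** For $1\le k\le n$ and $d\ge100n^2$,

$$\mathcal R_{n,k}(\mathcal S^d_\beta)\asymp\min\big\{1,\ k\,(k/n)^{\min(\beta,2)/D}\big\}.$$

The upper bound holds for all $d$. If $\beta\le2$, the lower bound holds for all $d\ge2$.

#### 3. Physical examples

We take the phase-shift and Gibbs classes of [1] with $D=1$, field $g(x)=x$, a fixed pure probe $\psi$, and zero unperturbed Hamiltonian:

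$$\mathcal C_{\rm ph}=\{x\mapsto e^{ixH}\psi:\|H\|\le1\},\qquad \mathcal C_{\rm Gibbs}=\Big\{x\mapsto \frac{e^{-xV}}{\operatorname{Tr}e^{-xV}}:\|V\|\le1\Big\}.$$

Both classes consist of analytic processes.

**Theorem 4 (Phase shifts and Gibbs states).** There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,

$$e^{-Cn^{1/3}\log^{4/3}n}\le\mathcal R_{n,1}(\mathcal C_{\rm ph})\le e^{-cn^{1/3}},\qquad \frac c{n^2}\le\mathcal R_{n,1}(\mathcal C_{\rm Gibbs})\le\frac C{n^2}.$$

The upper bounds hold for all $d$. The lower bounds hold for $d\ge n$ and $d\ge Cn^4$, respectively.

### C. Related work

The algorithms of [1] rest on threshold search and shadow tomography. Both have since been improved [4], and shadow tomography is now possible with polylogarithmically many copies in any dimension [5, 6]. Learners built from these tools still return classical hypotheses, so the bound $(d-1)/(n+d)$ applies to them.

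Our predictors are instances of coherent quantum inference in the sense of Li, Theil, Harrow and Chuang [7]. They separate coherent protocols with dimension-independent cost from incoherent ones, for tasks whose data are identical copies. The closest earlier algorithm is the emulator of Marvian and Lloyd [8]. It reproduces an unknown unitary on a low-dimensional subspace from repeated copies of input-output pairs. Its error decays essentially as $1/n$, as do the errors of the dimension-independent protocols in [7]. We use no repeated copies, and the error can be any inverse power of $n$ if the process is smooth enough. Monràs, Sentís and Wittek [9] show that non-signalling learners serving many test instances essentially reduce to measuring the training set. This is why we keep track of $k$.

Estimating a $\beta$-smooth function from noisy data has the rate $n^{-\beta/(2\beta+D)}$ [10], and Kura and Ueda [11] treat the corresponding problem for unknown phase functions. Theorem 1 attains the *noiseless* rate $n^{-\beta/D}$. Theorem 3 parallels Korovkin's saturation theorem for positive linear operators [12].

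Our proofs use several known ideas:

- Families of vectors with equal Gram matrices are unitarily related; see [13].
- Tuples with equal power sums arise from polynomials that differ by a constant, as in the Prouhet–Tarry–Escott problem [14].
- Equal-weight quadrature formulas exist in great generality [15].
- The Christoffel function is the largest point mass compatible with given moments [16].
- Group algebra elements can be implemented by controlled group actions, as in generalized phase estimation [17].
- Minimax lower bounds follow from comparing bump perturbations [18].

To our knowledge, Lemma 3 below and the four theorems are new.

### D. Technical overview

Interpolation beyond second order needs negative weights, which a mixture of samples cannot supply. For pure states, interference supplies them. The overlap of two sample strings, $\prod_i\langle\phi(x_i)|\psi(x_i)\rangle$, is a symmetric function of the inputs. Its low-order Taylor terms therefore depend only on low-order moments of the inputs. Two tuples with the same moments give the same truncated Gram matrix, and so are related by a unitary (Section III). It remains to find such a tuple that contains the target (Section IV).

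A mixed process in large dimension can give almost every sample a different classical label. Samples with different labels carry independent information and cannot help one another. This produces the barrier (Section V). Section VI treats the examples.

### E. Outlook

The mixed-state barrier is proved only when $d$ is polynomially large in $n$. The rates in smaller dimension remain open, as does the logarithmic gap in Theorem 4. We also do not treat sources that are only approximately pure or approximately smooth.

## II. Preliminaries

### A. Distances

For a pure target, $\iota\le d_{\rm tr}\le\sqrt\iota$. The second inequality is an equality when both states are pure. Both $\iota$ and $d_{\rm tr}$ are subadditive under tensor products. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

Contractivity of the trace distance gives the following.

**Fact 1.** If one channel maps $\varrho,\varrho'$ to within trace distances $\epsilon,\epsilon'$ of $\sigma,\sigma'$, then

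$$\epsilon+\epsilon'\ge d_{\rm tr}(\sigma,\sigma')-d_{\rm tr}(\varrho,\varrho').$$

We call the two terms on the right the *target distance* and the *data distance*.

### B. Matched tuples

For $y\in\mathbb R^D$, let $\gamma(y)=(y^\alpha)_{1\le|\alpha|\le2r}$.

**Definition 1.** Tuples $t,s\in(\mathbb R^D)^m$ are *matched* if $\sum_i\gamma(t_i)=\sum_i\gamma(s_i)$.

Applying the same affine map to all points preserves matching.

**Fact 2.** A polynomial of degree at most $2r$ that is invariant under permutations of the $m$ points takes equal values on matched tuples.

*Proof.* It is a linear combination of sums $\sum t_{i_1}^{\alpha_1}\cdots t_{i_l}^{\alpha_l}$ over distinct indices, with $\sum_j|\alpha_j|\le2r$. Each such sum equals $\prod_j\sum_i t_i^{\alpha_j}$ minus sums of the same kind with fewer indices. Induct on $l$. ∎

We need two ways of finding matched tuples. The first is a variant of [15], proved in the Appendix.

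**Lemma 1 (Equal weights).** Let $\Omega\subseteq\mathbb R^D$ be open and nonempty. Let $L$ be a linear functional on real polynomials of degree at most $2r$. Suppose $L(1)=1$ and $L(q)>0$ for every nonzero $q$ that is nonnegative on $\Omega$. Then there is $\varepsilon_0>0$ such that, for all large $m$, every vector within $\varepsilon_0$ of $L(\gamma)$ equals $\frac1m\sum_i\gamma(s_i)$ for some $s\in\Omega^m$.

**Lemma 2 (Real roots).** Let $t_1<\dots<t_{2r+1}$ be real and $\omega(z)=\prod_i(z-t_i)$. Suppose that each of the $2r$ gaps $(t_i,t_{i+1})$ contains a point where $|\omega|\ge|\omega(0)|$. Then $t$ is matched with a real tuple containing $0$.

*Proof.* We may assume $\omega(0)\ne0$. The sign of $\omega$ alternates from gap to gap, so it agrees with that of $\omega(0)$ in $r$ gaps. Each of these contains at least two roots of $\omega-\omega(0)$, counted with multiplicity. The one remaining root is then real too.

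Let $s$ be the tuple of roots, which includes $0$. The polynomials $\omega$ and $\omega-\omega(0)$ differ only in the constant term. By Newton's identities, $t$ and $s$ have the same first $2r$ power sums. ∎

To check this hypothesis we use the odd polynomials $p_l(z)=\prod_{|j|\le l}(z-j)$. Since $(z-l)p_l(z+1)=(z+l+1)p_l(z)$,

$$|p_l(z+1)|\ge|p_l(z)|\qquad(z>0).\tag{1}$$

## III. Moving the inputs of non-identical pure states

The symmetric group $S_m$ acts on tuples by $(\pi t)_i=t_{\pi^{-1}(i)}$. Let $P_\pi$ permute the factors of $(\mathbb C^d)^{\otimes m}$ in the same way, and extend $\pi\mapsto P_\pi$ linearly to the group algebra $\mathbb C[S_m]$. A map $J:(\mathbb R^D)^m\to(\mathbb C^d)^{\otimes m}$ is *equivariant* if $J(\pi t)=P_\pi J(t)$.

**Lemma 3 (Moving inputs).** Let $t,s$ be matched. There is a unitary $u\in\mathbb C[S_m]$, depending only on $t,s,r$, such that $U=P_u$ satisfies

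$$UJ(t)=J(s)$$

for every $d$ and every equivariant polynomial map $J$ of degree at most $r$. For fixed $m$, $U$ can be implemented with $O(\log d)$ two-qubit gates.

*Proof.* For each monomial $f$ of degree at most $r$ in the $mD$ coordinates, define

$$a_f(t)=\sum_{\pi}f(\pi t)\,\pi^{-1}\in\mathbb C[S_m].$$

The coefficient of $\pi_0$ in $a_f(t)^*a_g(t)$ is $\sum_\pi f(\pi_0\pi t)\,g(\pi t)$. This is a symmetric polynomial in $t$ of degree at most $2r$. Fact 2 gives

$$a_f(t)^*a_g(t)=a_f(s)^*a_g(s)\qquad\text{for all }f,g.$$

As a $*$-algebra, $\mathbb C[S_m]$ is a direct sum of full matrix algebras. In one summand, place the blocks of the $a_f(t)$ side by side to form a matrix $A$, and form $B$ likewise from $s$. Then $A^\dagger A=B^\dagger B$, so $B$ is a unitary times $A$. Collecting these unitaries gives $u$ with $ua_f(t)=a_f(s)$ for every $f$.

Write $J=\sum_f f\,w_f$ with constant vectors $w_f$. By equivariance,

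$$J(t)=\frac1{m!}\sum_\pi P_\pi^{-1}J(\pi t)=\frac1{m!}\sum_fP_{a_f(t)}w_f .$$

The same formula holds for $s$, so $UJ(t)=J(s)$.

For the circuit, the isometry $W\phi=(m!)^{-1/2}\sum_\pi|\pi\rangle\otimes P_\pi^{-1}\phi$ takes $O(\log d)$ controlled qubit swaps. Left multiplication by $u$ on the ancilla sends $W\phi$ to $WU\phi$. We therefore apply $W$, apply this unitary on the constant-size ancilla, and undo $W$. ∎

**Lemma 4 (Local error).** Let $t,s$ be matched, with all entries of norm at most $b$ and with $s_1=\dots=s_k=0$. Let $\rho\in\mathcal P^d_\beta$ and $0<h\le1$, and suppose all the points $x+ht_i$ and $x+hs_i$ lie in the domain. Apply $U$ to $\bigotimes_i\rho(x+ht_i)$ and keep the first $k$ registers. Their infidelity to $\rho(x)^{\otimes k}$ is at most $Ch^{2\beta}$, where $C$ depends only on $m,b,\beta,D$.

*Proof.* Write $\rho(x)=|e\rangle\langle e|$ and set $v(z)=\rho(x+hz)e$. Enlarging $C$, we may assume $h$ is small enough that $\frac12\le\|v(z)\|\le1$ for $|z|\le b$. Then $v(z)$ spans the range of $\rho(x+hz)$. Taylor's theorem gives

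$$v(z)=\sum_{|\alpha|\le r}h^{|\alpha|}z^\alpha v_\alpha+O(h^\beta),\qquad\|v_\alpha\|\le1.$$

Insert this in $\Psi(t)=\bigotimes_i v(t_i)$, and let $J(t)$ collect the polynomial terms of total degree at most $r$. The map $J$ is equivariant. Since $r+1\ge\beta$, we have $\|\Psi-J\|=O(h^\beta)$ at both $t$ and $s$. Lemma 3 gives

$$\|U\Psi(t)-\Psi(s)\|=O(h^\beta).$$

The projector $\Pi=\mathbf 1-|e\rangle\langle e|^{\otimes k}\otimes\mathbf 1$ annihilates $\Psi(s)$. Also $\|\Psi(t)\|\ge2^{-m}$. The infidelity is therefore $\|\Pi U\Psi(t)\|^2/\|\Psi(t)\|^2=O(h^{2\beta})$. ∎

## IV. Restoring input control for pure processes

### A. The predictor (Proof of Theorem 1, upper bounds)

Call an $m$-tuple in $[0,1]^D$ *good* if, for every $y\in[0,1]^D$, it is matched with a tuple in the cube whose first entry is $y$.

Apply Lemma 1 with $\Omega=(0,1)^D$ and $L$ the Lebesgue integral. By the law of large numbers, we can fix $m\ge2$ so large that $m$ uniform points satisfy, with probability at least $1/2$,

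$$\Big|\frac1{m-1}\Big(\sum_i\gamma(t_i)-\gamma(y)\Big)-L(\gamma)\Big|\le\varepsilon_0\qquad\text{for all }y\in[0,1]^D.$$

Lemma 1, with $m-1$ points, shows that such tuples are good.

**One copy.** Take $N$ samples and any target $x$. Let $Q_j$ be a dyadic cube of side $2^{-j}$ containing $x$. Split the inputs that fall in $Q_j$ into consecutive groups of $m$, and rescale $Q_j$ to the unit cube. Let $E_j$ be the event that no group is good. The number $N_j$ of inputs in $Q_j$ is binomial, so

$$\Pr(E_j)\le\mathbb E\,2^{-\lfloor N_j/m\rfloor}\le2\exp(-cN2^{-jD}).$$

The predictor finds the largest $j$ that has a good group and applies Lemma 4 to that group, with $h=2^{-j}$. If there is no good group, it outputs any state. It uses level $j$ only when $E_{j+1}$ occurs, and it finds no group only when $E_0$ occurs. Hence

$$\mathbb E\,\iota\le C\sum_{j\ge0}2^{-2\beta j}\Pr(E_j)\le C'N^{-2\beta/D}=:\eta,\tag{2}$$

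uniformly in $x$ and $\rho$.

**Identical copies.** Split the samples into $k$ batches of size $N=\lfloor n/k\rfloor$ and produce one copy from each. Subadditivity of $\iota$ and Jensen's inequality bound the expected trace distance by $\sqrt{k\eta}$. This is the claimed rate.

**Adaptive queries.** We may assume $\eta<1$. Answer each query from a fresh batch. Averaged over that batch, the answer to $x$ is a state $\tilde\rho(x)$ with $F(\rho(x),\tilde\rho(x))\ge\sqrt{1-\eta}$, by (2).

Just before a query, the ideal and simulated states are block diagonal in $x$. Call their unnormalized blocks $\sigma_x$ and $\tilde\sigma_x$. After the query their fidelity is

$$\sum_xF(\sigma_x,\tilde\sigma_x)\,F(\rho(x),\tilde\rho(x))\ge\sqrt{1-\eta}\,\sum_xF(\sigma_x,\tilde\sigma_x),$$

with integrals in place of sums for continuous queries. The last sum is the fidelity before the query. The algorithm's own channels do not decrease fidelity, so at the end $F^2\ge(1-\eta)^k$. Thus $d_{\rm tr}\le\sqrt{1-F^2}\le\sqrt{k\eta}$. The gate count follows from Lemma 3. ∎

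### B. Optimality (Proof of Theorem 1, lower bound)

Partition the cube into cells $Q$ of side $w=1/\lceil(8n/k)^{1/D}\rceil$. The number $N_Q$ of inputs in a cell has mean at most $k/8$. Let $b_Q$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported inside $Q$, and equals $1$ on the concentric cube of half the side. For uniformly random bits $z_Q$, set

$$g=\theta\sum_Q z_Qb_Q,\qquad 0<\theta\le aw^\beta.\tag{3}$$

For a small constant $a$, the qubit phase shifts $e^{ig(x)Z}|+\rangle$ belong to $\mathcal P^2_\beta$.

Take $\theta=\min\{aw^\beta,k^{-1/2}\}$. Fix a target in the middle cube of a cell $Q$, and compare two processes that differ only in $z_Q$. The data distance is at most $\theta\sqrt{N_Q}$, whose mean is at most $\theta\sqrt{k/8}$. The target distance is

$$\sqrt{1-\cos^{2k}\theta}\ge\sqrt{1-e^{-k\theta^2}}\ge\theta\sqrt{k/2}.$$

By Fact 1, the two expected errors sum to at least $\theta\sqrt{k/8}$. The middle cubes have total volume $2^{-D}$. Averaging over the bits and the target gives risk at least $c\,\theta\sqrt k$, as required. ∎

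### C. The exact local cost (Proof of Theorem 2)

**Part (a), sufficiency.** The case $\xi=0$ is immediate, and by reflection we may take $0<\xi<1$. The node polynomial is $\omega(z)=p_r(z+\xi)$. By (1) and oddness,

$$|p_r(\pm(\xi+j))|\ge|p_r(\xi)|\qquad(0\le j<r).$$

This supplies one suitable point in every gap. Lemmas 2 and 4 apply.

**Part (a), necessity.** Let $H_\theta=(\cos\theta\,X+\sin\theta\,Y)/2$. The processes $e^{ixH_\theta}|0\rangle$ and $e^{ixH_\theta}|1\rangle$ lie in $\mathcal P^2_{r+1}$. Their targets are $|0\rangle$ and $|1\rangle$ for every $\theta$.

Averaging over $\theta$ makes both data states block diagonal in Hamming weight. Put $a_i=\cos(ht_i/2)$, $b_i=\sin(ht_i/2)$ and $l=\lfloor m/2\rfloor$. The blocks of weight $l$ are $|A\rangle\langle A|$ and $|B\rangle\langle B|$, where

$$|A\rangle=\sum_{|S|=l}\prod_{i\in S}b_i\prod_{i\notin S}a_i\,|S\rangle,\qquad |B\rangle=\sum_{|S|=l}\prod_{i\in S}a_i\prod_{i\notin S}b_i\,|S\rangle .$$

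Since no $t_i$ vanishes, $|\langle A|B\rangle|=\binom ml\prod_i|a_ib_i|=\Theta(h^m)$. Also $\|A\|+\|B\|=O(h^l)$.

Suppose a channel with one output has worst-case infidelity $\eta$. Let $M$ be the effect, on the data, of finding that output different from $|0\rangle$. Then $\langle A|M|A\rangle\le\eta$ and $\langle B|\mathbf 1-M|B\rangle\le\eta$. Cauchy–Schwarz gives

$$|\langle A|B\rangle|\le|\langle A|M|B\rangle|+|\langle A|\mathbf 1-M|B\rangle|\le\sqrt\eta\,(\|A\|+\|B\|).$$

Thus $\eta=\Omega(h^{2\lceil m/2\rceil})$. Infidelity $O(h^{2r+2})$ forces $\lceil m/2\rceil\ge r+1$.

**Part (b), upper bound.** Let $p$ attain $\lambda_r(\mu)$, and put $g(x)=ah^rp(x/h)$. The coefficients of $g$ are $O(a)$ uniformly in $h\le1$. So for small $a$, the process $e^{ig(x)Z}|+\rangle$ lies in $\mathcal P^2_{r+1}$.

Compare it with the constant process $|+\rangle$. The target distance is $ah^r(\sqrt k+o(1))$, and the data distance is at most $ah^r\big(\sum_ip(t_i)^2\big)^{1/2}$. Both errors are $O(h^{r+1})$ in trace distance. Fact 1, with $h\to0$, gives

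$$K_r(t)\le\sum_i p(t_i)^2 .$$

The strong law of large numbers gives $\limsup K_r/m\le\lambda_r(\mu)$.

**Part (b), lower bound.** Fix $0<\kappa<\lambda_r(\mu)\le1$ and define

$$L(q)=\frac{\int q\,d\mu-\kappa\,q(0)}{1-\kappa}.$$

Then $L(1)=1$, and $L(p^2)>0$ for every nonzero $p$ of degree at most $r$. A nonnegative polynomial on $\mathbb R$ is a sum of squares, so Lemma 1 applies with $\Omega=\mathbb R$.

With $k=\lfloor\kappa m\rfloor$, the vector $\frac1{m-k}\sum_i\gamma(t_i)$ tends to $L(\gamma)$ almost surely. Hence for large $m$ the tuple $t$ is matched with one consisting of $k$ zeros and $m-k$ further real points. Lemma 4 gives $K_r(t)\ge k$. Finally, let $\kappa$ increase to $\lambda_r(\mu)$ along a sequence. ∎

## V. The second-order barrier for mixed processes

### A. Mixing nearby samples (Proof of Theorem 3, upper bound)

Put $\beta'=\min(\beta,2)$. By subadditivity over $k$ batches, it suffices to obtain mean error $O(N^{-\beta'/D})$ for one copy from $N$ samples.

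The sup-norm distance $\Delta$ from $x$ to the nearest input satisfies $\Pr(\Delta>y)\le e^{-Ny^D}$. If $\beta\le1$, returning the nearest sample is enough.

Let $\beta>1$, and let $\delta$ be the distance from $x$ to the boundary. Let $S$ be the least $y\le\delta$ such that each of the $2^D$ cubes with side $y$ and vertex $x$ contains an input. Set $S=\infty$ if there is none. For $y\le\delta$,

$$\Pr(S>y)\le2^De^{-Ny^D}.$$

If $S<\infty$, choose one input from each cube. Every closed half-space with $x$ on its boundary contains one of these cubes, so $x$ is a convex combination of the chosen inputs. Return one of the corresponding samples at random, with those weights. The linear Taylor terms cancel, leaving error $O(S^{\beta'})$. This contributes $O(N^{-\beta'/D})$ to the mean.

If $S=\infty$, return the nearest sample. By Cauchy–Schwarz, this contributes $O(N^{-1/D}e^{-N\delta^D/2})$. The density of $\delta$ is at most $2D$, so the average over $x$ is $O(N^{-2/D})$. ∎

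### B. No channel does better (Proof of Theorem 3, lower bound)

**The case $\beta\le2$.** Use the processes $\operatorname{diag}(1-g,g)$, with $g$ as in (3) and $\theta=\min\{aw^\beta,1/k\}$. The mean data distance is at most $\theta\,\mathbb EN_Q\le k\theta/8$. The target distance is $1-(1-\theta)^k\ge k\theta/2$. The argument of Section IV B gives risk at least $ck\theta$.

**The case $\beta>2$.** Put $M=\lfloor d/2\rfloor\ge50n^2$. Let $\varphi(\theta)$ be the projector onto $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$. Choose independent uniform phases $\theta_j$ and independent uniform $\nu_j\in\{\pm1\}^D$. Define

$$\rho(y)=\frac1M\sum_{j=1}^M|j\rangle\langle j|\otimes\varphi_j(y),\qquad\varphi_j(y)=\varphi(\theta_j+a\,\nu_j\cdot y).$$

For a small constant $a\le1$, all these processes lie in $\mathcal S^d_\beta$. Each sample consists of a uniform classical label $j$ and a qubit.

Fix a target $x$. Let $\epsilon$ be the predictor's error there, averaged over the inputs and the random process. We may assume $\epsilon\le1/4$.

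*Easy and hard labels.* Define $w$ by $n(2w)^D=k/10$. Call a label *easy* if it occurs in two samples, or in a sample with $\|x_i-x\|_\infty\le w$. All other labels are *hard*. The expected number of easy labels is at most

$$\frac{n^2}{2M}+\frac k{10}\le0.11k .$$

By Markov's inequality, it exceeds $k/2$ with probability at most $0.22$.

*What the data reveal.* Condition on the inputs, the sample labels, all parameters of easy labels, and the phase $\theta_j+a\nu_j\cdot x_i$ of each observed hard label. This information determines the data state. The parameters of different hard labels remain independent, and each of their $\nu_j$ remains uniform.

For a hard label observed at $x_i$, the conditional mean of its target projector satisfies

$$\|\mathbb E\,\varphi_j(x)\|=\frac12\Big(1+\prod_{l=1}^D\cos\big(a(x-x_i)_l\big)\Big)\le\frac{1+\cos aw}2\le1-\frac{a^2w^2}5 .\tag{4}$$

For an unobserved label the norm is $1/2$, so the final bound holds there too.

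*The test.* Measure the $k$ output labels. Then test each output qubit with the projector $\varphi_j(x)$ of its label. The true target $\rho(x)^{\otimes k}$ always passes, so the predictor fails with probability at most $\epsilon$.

The true target has distinct labels with probability at least $0.99$. The predictor's output therefore has distinct labels with probability at least $0.74$. It follows that, with probability more than $1/2$, its labels are distinct and at least $k/2$ of them are hard.

Given the conditioning above, the output labels and qubits are independent of the remaining hidden parameters. For distinct labels, the mean acceptance operator is a tensor product. By (4), its norm on this event is at most $(1-a^2w^2/5)^{k/2}$. This bounds the acceptance probability even for entangled outputs. Hence

$$\epsilon\ge\tfrac12\Big(1-(1-a^2w^2/5)^{k/2}\Big)\ge c\min\{1,kw^2\}.$$

Since $w\asymp(k/n)^{1/D}$, averaging over $x$ completes the proof. ∎

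## VI. Physical processes

### A. Phase shifts (Proof of Theorem 4, first part)

**Upper bound.** By reflection, assume $x\le1/2$. Let $m=2r+1\ge3$ and $\tau=1/(16m^2)$. Except with probability $me^{-n\tau/20}$, the inputs include points $x+\tau t_j$ with

$$t_j\in[j^2,\ j^2+\tfrac1{20}],\qquad j=0,\dots,m-1.$$

We check the hypothesis of Lemma 2. With $A=((m-1)!)^2$,

$$|\omega(0)|\le\frac A{20}\prod_{j\ge1}\Big(1+\frac1{20j^2}\Big)\le\frac A{20}e^{\pi^2/120}<\frac A{18}.$$

For $y=l+\frac12$ with $0\le l\le m-2$, the point $y^2$ lies in $(t_l,t_{l+1})$. By (1) and Wallis's product,

$$\prod_{j=0}^{m-1}|y^2-j^2|=y\,|p_{m-1}(y)|\ge\tfrac12|p_{m-1}(\tfrac12)|\ge\frac A{2\pi}.$$

Moreover $|y^2-j^2|\ge(y-j)^2$ and $\sum_{j\in\mathbb Z}(y-j)^{-2}=\pi^2$. Replacing each $j^2$ by $t_j$ therefore multiplies the product by at least $1-\pi^2/20>1/2$. So $|\omega(y^2)|>A/(4\pi)>|\omega(0)|$. Lemma 2 gives a matched tuple $s$ containing $0$.

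Let $H_j$ denote $H$ acting on register $j$. The selected samples form the vector

$$\Psi(t)=\exp\Big(i\tau\sum_jt_jH_j\Big)\,(e^{ixH}\psi)^{\otimes m}.$$

Let $J$ be its Taylor polynomial of degree $r$, which is equivariant. Matched tuples have equal Euclidean norms, so both $\|t\|_1$ and $\|s\|_1$ are at most $\sqrt m\,\|t\|_2\le m^3$. At both tuples the exponent thus has norm at most $m/16\le(r+1)/8$, and

$$\|\Psi-J\|\le\frac{((r+1)/8)^{r+1}}{(r+1)!}\le(e/8)^{r+1}\le e^{-m/2}.$$

Apply Lemma 3 and keep a register with $s_j=0$. The risk is at most

$$2e^{-m/2}+me^{-n/(320m^2)}.$$

Choosing $m\asymp n^{1/3}$ proves the bound. The predictor does not use the identity of the probe.

**Lower bound.** Set $w=(\log^2n/n)^{2/3}$, which is at most $1/2$ for large $n$. Let $\ell$ be the least odd integer with $e^{\ell\sqrt w/2}\ge6\sqrt n$. Then $\ell=O((n\log n)^{1/3})$. With $T_\ell$ the Chebyshev polynomial, define

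$$G(x)=T_\ell\Big(\frac{\sin(x/\ell)}{\sin((1-w)/\ell)}\Big).$$

We have $G(0)=0$ and $|G|\le1$ on $[0,1-w]$. On $[1-w/2,1]$ the argument of $T_\ell$ is at least $1+w/4$, so there

$$G\ge\tfrac12\big(1+\sqrt{w/2}\big)^\ell\ge\tfrac12e^{\ell\sqrt w/2}\ge3\sqrt n .$$

The function $G$ is a linear combination of the $e^{ijx/\ell}$ with $|j|\le\ell$. Let $\Gamma$ be the sum of the absolute values of its coefficients. The corresponding sum for $T_\ell$ is at most $3^\ell$, and $1/\sin((1-w)/\ell)\le4\ell$. Hence $\Gamma\le(12\ell)^\ell$. Write

$$f(x)=G(x)/\Gamma=\sum_jc_je^{ijx/\ell},\qquad\sum_j|c_j|=1,$$

omitting zero coefficients.

Use basis vectors $|j\rangle$ and one more basis vector $\chi$. This takes dimension at most $2\ell+2\le n$. Define

$$H=\sum_j\frac j\ell|j\rangle\langle j|,\qquad\psi=\sum_j\sqrt{|c_j|}\,|j\rangle,\qquad\zeta=\sum_j\frac{\overline{c_j}}{\sqrt{|c_j|}}\,|j\rangle .$$

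We choose the basis so that $\psi$ is the given probe. Then $\langle\zeta|e^{ixH}\psi\rangle=f(x)$.

Let $W$ exchange the unit vectors $\zeta$ and $\chi$ and fix their orthogonal complement. Since $f(0)=0$, we have $W\psi=\psi$. The Hamiltonians $H$ and $WHW$ therefore generate the two processes $e^{ixH}\psi$ and $We^{ixH}\psi$ in $\mathcal C_{\rm ph}$. Their overlap at $x$ is $1-f(x)^2$, so their infidelity lies between $f(x)^2$ and $2f(x)^2$.

With probability at least $\frac w2e^{-2nw}$, all inputs lie in $[0,1-w]$ and the target lies in $[1-w/2,1]$. On this event the target distance is at least $3\sqrt n/\Gamma$, and the data distance is at most $\sqrt{2n}/\Gamma$. Fact 1 gives

$$\mathcal R_{n,1}(\mathcal C_{\rm ph})\ge\frac w4\,e^{-2nw}(12\ell)^{-\ell}\ge e^{-Cn^{1/3}\log^{4/3}n}.\qquad∎$$

### B. Gibbs states (Proof of Theorem 4, second part)

**Upper bound.** Direct differentiation gives $\|\rho'\|_1\le1$ and $\|\rho''\|_1\le2$. The argument of Section V A applies with $\beta=2$.

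**Lower bound.** Let $V$ be diagonal with entries in $\{-1,0,1\}$. Fix their proportions $f_{-1},f_0,f_1\ge1/4$, and arrange the entries in uniformly random order. Call $V_{jj}$ the *type* of the index $j$. A sample at input $y$ is a classical index whose type has law

$$q_y(v)=\frac{f_ve^{-yv}}{\mathcal Z(y)},\qquad\mathcal Z(y)=\sum_vf_ve^{-yv}\le e .$$

Fix the inputs and the target $x$. Measure the predictor's output in the standard basis, and call the outcome $j$. It depends on $V$ only through the sampled indices $j_1,\dots,j_n$.

The types of these indices are independent, with laws $q_{x_i}$. Given the types, two indices coincide with probability $O(n^2/d)$. Given the types and no coincidence, the indices form a uniformly random tuple of distinct elements, whose law does not depend on the types. Any index outside this tuple then has a type whose law is within $O(n/d)$ of $q_0$ in total variation. Consequently, the law of the type of $j$ is within $O(n^2/d)$ of a convex combination of $q_0,q_{x_1},\dots,q_{x_n}$.

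Define $\phi(\pm1)=e^{\pm x}/f_{\pm1}$ and $\phi(0)=-2/f_0$. Then $|\phi|\le11$, and

$$\mathbb E_{q_y}\phi=\frac{e^{x-y}-2+e^{y-x}}{\mathcal Z(y)}\ge\frac{(x-y)^2}e .$$

The observable $\phi(V)$ has mean zero in the true target state, for every $V$. Let $\Delta$ be the distance from $x$ to $\{0,x_1,\dots,x_n\}$. The predictor's error therefore satisfies

$$22\,\mathbb E_V\,d_{\rm tr}\ \ge\ \mathbb E\,\phi(V_{jj})\ \ge\ \frac{\Delta^2}e-O(n^2/d).$$

With probability at least $1/2$ over $x$, we have $\Delta\ge1/(4(n+1))$. For $d\ge Cn^4$ with $C$ large enough, averaging gives risk at least $c/n^2$. ∎

## Appendix: Equal-weight quadrature (Proof of Lemma 1)

There is nothing to prove for $r=0$. Otherwise, put $z=L(\gamma)$.

First, $z$ lies in the interior of the convex hull of $\gamma(\Omega)$. If it did not, some nonzero vector $u$ would make $q=u\cdot(\gamma-z)$ nonnegative on $\Omega$. This $q$ is nonzero and has $L(q)=0$, contrary to the hypothesis.

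Next, the partial derivatives of $\gamma$ at points of $\Omega$ span the whole space, because a nonconstant polynomial cannot have zero gradient on an open set. So for some $K$, the map $a\mapsto\frac1K\sum_{j=1}^K\gamma(a_j)$ has surjective derivative at a point of $\Omega^K$. Its image contains a ball, say with center $z_1$ and radius $\varepsilon_1>0$.

Since $z$ is interior, we can write $z=\theta z_1+(1-\theta)z_2$, with $0<\theta<1$ and $z_2$ a finite convex combination of points of $\gamma(\Omega)$.

Given $m$, let $m_1=K\lfloor\theta m/K\rfloor$. By rounding the weights of $z_2$, choose $m-m_1$ points on which $\gamma$ has average $z_2+O(1/m)$. Fill the other $m_1$ places with repetitions of a variable $K$-tuple. The resulting averages cover a ball with radius $\varepsilon_1m_1/m$ and center $z+O(1/m)$. For large $m$, this contains the ball of radius $\varepsilon_0=\theta\varepsilon_1/2$ about $z$. ∎

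## References

[1] M. Fanizza, Y. Quek and M. Rosati, *Learning quantum processes without input control*, arXiv:2211.05005.

[2] K.-M. Chung and H.-H. Lin, *Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem*, arXiv:1810.10938.

[3] D. Bruß and C. Macchiavello, *Optimal state estimation for d-dimensional quantum systems*, Phys. Lett. A 253, 249 (1999).

[4] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, *Online shadow tomography matching the classical bounds*, arXiv:2607.29686.

[5] F. G. Jeronimo, Q. Huang and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[6] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.

[7] Z. Li, E. Theil, A. W. Harrow and I. Chuang, *An exponential sample-complexity advantage for coherent quantum inference*, arXiv:2605.21457.

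[8] I. Marvian and S. Lloyd, *Universal quantum emulator*, arXiv:1606.02734.

[9] A. Monràs, G. Sentís and P. Wittek, *Inductive supervised quantum learning*, Phys. Rev. Lett. 118, 190503 (2017).

[10] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10, 1040 (1982).

[11] N. Kura and M. Ueda, *Standard quantum limit and Heisenberg limit in function estimation*, Phys. Rev. Lett. 124, 010507 (2020).

[12] P. P. Korovkin, *Linear Operators and Approximation Theory* (1960).

[13] R. Jozsa and J. Schlienz, *Distinguishability of states and von Neumann entropy*, Phys. Rev. A 62, 012301 (2000).

[14] P. Borwein and C. Ingalls, *The Prouhet–Tarry–Escott problem revisited*, Enseign. Math. 40, 3 (1994).

[15] P. D. Seymour and T. Zaslavsky, *Averaging sets: a generalization of mean values and spherical designs*, Adv. Math. 52, 213 (1984).

[16] N. I. Akhiezer, *The Classical Moment Problem* (1965).

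[17] A. W. Harrow, *Applications of coherent classical communication and the Schur transform to quantum information theory*, arXiv:quant-ph/0512255.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).
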